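\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand\mypara[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Fixed-Point Proof that Trellis Networks\\ Generalize Truncated RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bai, Kolter, and Koltun that an $M$-truncated recurrent network with $L$ layers of dimension $d$ is computed by a trellis network of depth $M+L-1$ and width $Ld$. The original argument finds a formula for every hidden unit of the trellis. Ours needs no such formula. As far as a given output can see, a single run of the recurrent network is both a fixed point of the trellis layer and indistinguishable from the zero initialization. The argument also exposes a tacit assumption in the original construction, which fails for sigmoid units and typically fails with biases. We remove this assumption at no cost in depth or width.
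\end{abstract}

\section{Introduction}
\label{sec:introduction}

Why should a convolutional network with tied weights reproduce a recurrent network exactly? \citet{bai2019trellis} introduced trellis networks and showed that they contain all recurrent networks (RNNs) with a bounded memory horizon. Their proof runs the RNN from every possible starting time, expresses each trellis unit as a stack of states from $L$ different runs, and verifies this expression by an induction on block matrices.

In this paper, we replace that calculation with an observation about receptive fields. Imagine initializing the trellis with the states of the one RNN run that it is meant to reproduce. These states already satisfy the equations that the trellis applies, so its output is correct. But at depth $M+L-1$, the only initial values that reach the output come from before the run began, and those are zero. The zero initialization therefore gives the same output.

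This is the entire proof in every case to which the original argument applies, and it yields the same network. Those are the cases in which all RNN layers above the first map zero to zero. Otherwise the original network can give the wrong output. We reduce the remaining cases to the first by recoding the hidden states, and so obtain the theorem for all nonlinearities and biases.

\section{Background}
\label{sec:background}

The theorem and the sparse network that realizes it are due to \citet{bai2019trellis}, whose proof is the only earlier one we know. \citet{bai2019deq} later studied fixed points of trellis layers as models in their own right. \citet{song2021accelerating} treated sequential computation as a system of equations to be solved by parallel Jacobi iteration, and bounded the number of iterations by the length of the critical path. \citet{wang2021approximate} wrote the states of a one-layer RNN as a fixed point and observed that each iteration takes in one more past input, which is essentially the case $L=1$. We borrow the fixed-point view from these works. Convergence of the iteration concerns the untruncated RNN, whereas we must identify the output of a multi-layer iteration that is stopped early.

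Sweeping a two-dimensional recurrence along its diagonals is the classical hyperplane method \citep{lamport1974parallel}, and these diagonals are implicit in the indices of the original proof. \citet{turek2020approximating} use the same geometry to flatten a stacked RNN into one layer with delayed output. They also face the problem of starting the upper layers correctly, and address it by choosing the initial state, which a trellis network fixes at zero. Our remedy combines two familiar devices: the quiescent state of a cellular automaton, and a ``Hilbert's hotel'' shift that makes room for such a state. The proof below does not rely on any cited result.

\section{Sequences and Trellis Networks}
\label{sec:trellisnet}

\mypara{Notation.}
The input is a sequence of vectors $x_t\in\R^p$. A finite sequence $x_{1:T}$ is extended by zeros to all $t\in\mathbb{Z}$, and both networks read this extended sequence. (Section~\ref{subsec:comparison} treats padding at every layer.)

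\mypara{A trellis network.}
A trellis network (TrellisNet) of width $q$ has hidden units $z_t^{(j)}\in\R^q$ given by
\begin{equation}
\label{eq:trellis}
z_t^{(0)}=0,\qquad
z_t^{(j+1)}=f\left(W_1\begin{bmatrix}x_{t-1}\\ z_{t-1}^{(j)}\end{bmatrix}
+W_2\begin{bmatrix}x_t\\ z_t^{(j)}\end{bmatrix}+b,\ \ z_{t-1}^{(j)}\right).
\end{equation}
The kernel $W_1,W_2\in\R^{r\times(p+q)}$, the bias $b\in\R^r$, and the activation $f:\R^r\times\R^q\to\R^q$ are shared by all times $t$ and levels $j$. As in \citet{bai2019trellis}, the pre-activation size $r$ and the function $f$ are unrestricted. The network of depth $N$ outputs $z^{(N)}$.

Suppose the hidden and pre-activation channels are each divided into groups $1,\dots,L$, and count the input as hidden group $0$. The kernel is a \emph{mixed group convolution} if pre-activation group $i$ at time $t$ reads only hidden group $i-1$ at time $t$ and hidden group $i$ at time $t-1$.

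\section{TrellisNet, RNN, and Fixed Points}
\label{sec:main}

We first turn the equations of an RNN into a trellis layer (Section~\ref{subsec:layer}). We then state and prove the theorem (Section~\ref{subsec:theorem}) and compare the proof with the original (Section~\ref{subsec:comparison}).

\subsection{TrellisNet and Fixed-Point Iteration}
\label{subsec:layer}

An RNN $\rho$ with $L$ layers of dimension $d$ starts from zero states and computes $h_{t,i}\in\R^d$ by
\begin{equation}
\label{eq:rnn}
h_{t,i}=G_i(h_{t,i-1},\,h_{t-1,i}),\qquad G_i(u,v)=g_i(A_iu+B_iv+b_i)\qquad(1\le i\le L),
\end{equation}
where $h_{t,0}$ stands for $x_t$. Its output is $h_{t,L}$. The nonlinearities $g_i$ are arbitrary functions into $\R^d$, with arguments of any dimension. Gated cells are included, because the affine map can pass a copy of the old state to $g_i$. (For an LSTM, the state consists of the cell and hidden vectors together.)

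Now apply all of these equations at once to an arbitrary array $a=(a_{t,i})$ of vectors in $\R^d$, indexed by $t\in\mathbb{Z}$ and $1\le i\le L$:
\begin{equation}
\label{eq:phi}
\Phi(a)_{t,i}=G_i(a_{t,i-1},\,a_{t-1,i}),\qquad\text{where $a_{t,0}$ stands for $x_t$.}
\end{equation}
This is a trellis layer of width $Ld$ with a mixed group convolution: the $A_i$ go into $W_2$, the $B_i$ into $W_1$, the $b_i$ into $b$, and $f$ applies $g_i$ to group $i$. Level $j$ of this network is $\Phi^j(0)$.

\subsection{TrellisNet and Truncated RNN}
\label{subsec:theorem}

\begin{definition}
The output of the \emph{\textbf{$M$-truncated RNN}} $\rho^M$ at time $t$ is the last output of $\rho$ when it is started from zero states and run on $x_{t-M+1},\dots,x_t$.
\end{definition}

\begin{theorem}
\label{thm:main}
For every RNN $\rho$ with $L$ layers of dimension $d$ and every $M\ge1$, there is a TrellisNet $\tau$ of depth $M+L-1$ and width $Ld$ whose last $d$ output channels equal the output of $\rho^M$, on every input and at every time.

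The kernel of $\tau$ is a mixed group convolution, and its activation does not depend on the weights of $\rho$. If
\begin{equation}
\label{eq:zero}
G_i(0,0)=0\qquad\text{for } 2\le i\le L,
\end{equation}
then $\tau$ uses the weights and nonlinearities of $\rho$ unchanged.
\end{theorem}

The first paragraph is Theorem~1 of \citet{bai2019trellis}.\footnote{The channel range is printed there as $L(d-1)+1:Ld$. The intended range, used in their proof, is the last $d$ channels.} The second records that we retain the structure of their construction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: cells that satisfy Eq.~\eqref{eq:zero}.}
Let $\tau$ consist of $N=M+L-1$ applications of $\Phi$. Both networks commute with time shifts, so it suffices to compare them at time $M$ on an arbitrary input $(x_t)_{t\in\mathbb{Z}}$. Let $h$ be the array of states of $\rho$ run on $x_1,x_2,\dots$, with $h_{t,i}=0$ for $t\le0$ and $1\le i\le L$. The output of $\rho^M$ is then $h_{M,L}$.

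Call $t+i$ the \emph{rank} of position $(t,i)$. We have
\begin{equation}
\label{eq:facts}
h=0\ \text{ at rank }1,\qquad\qquad \Phi(h)=h\ \text{ at all ranks}\ge2.
\end{equation}
The first holds because rank $1$ forces $t\le0$. The second is Eq.~\eqref{eq:rnn} when $t\ge1$, and is Eq.~\eqref{eq:zero} when $t\le0$, since then $i\ge2$.

The map $\Phi$ computes each entry from the input and from entries of rank one lower. Hence $\Phi^k(a)_{M,L}$ depends on $a$ only at rank $M+L-k$. This rank is $1$ for $k=N$, where we may therefore replace $0$ by $h$. It is at least $2$ for $k<N$, where we may replace $\Phi(h)$ by $h$. Thus
\[
\Phi^N(0)_{M,L}=\Phi^N(h)_{M,L}=\Phi^{N-1}(h)_{M,L}=\dots=h_{M,L}.
\]

\emph{Step 2: arbitrary cells.}
If layer $i-1$ never outputs zero, then the value $G_i(0,0)$ is never used and we may overwrite it. We arrange this by recoding the lower layers. With $e=(1,0,\dots,0)\in\R^d$, put
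\[
E(v)=v+\mathbf{1}[v_1\ge0]\,e,\qquad D(v)=v-\mathbf{1}[v_1\ge1]\,e,
\]
so that $E(v)\ne0$, $D(E(v))=v$, and $D(0)=0$. Let $E_i=E$ and $D_i=D$ for $0<i<L$, and let both be the identity for $i=0$ and $i=L$. Define
\[
G_i'(u,v)=\begin{cases}
0&\text{if $i\ge2$ and $u=0$,}\\
E_i\bigl(G_i(D_{i-1}(u),D_i(v))\bigr)&\text{otherwise.}
\end{cases}
\]
These cells satisfy Eq.~\eqref{eq:zero}. Run from zero states, they produce $E_i(h_{t,i})$ wherever $\rho$ produces $h_{t,i}$. Indeed, by induction along the run, the first case never occurs and the decoders recover the original arguments, including the initial zeros. Since $E_L$ is the identity, the output is unchanged.

The new cells also have the form required in Eq.~\eqref{eq:rnn}. The vector $A_iD_{i-1}(u)+B_iD_i(v)+b_i$ is given by one of at most four affine functions of $(u,v)$, according to which decoders subtract $e$. Let the new affine map list these candidates together with $u$ and $v$. The new nonlinearity inspects $u$ and $v$, and either returns $0$ or applies $E_i\circ g_i$ to the correct candidate. It involves no weights. Step~1, applied to this RNN, completes the proof.
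\end{proof}

As an illustration, take $L=M=2$. Three applications of $\Phi$ give
\[
\Phi^3(a)_{2,2}=G_2\Bigl(G_1\bigl(x_2,G_1(x_1,a_{0,1})\bigr),\ G_2\bigl(G_1(x_1,a_{0,1}),\ \underline{G_2(a_{0,1},a_{-1,2})}\bigr)\Bigr).
\]
Only the rank-$1$ entries $a_{0,1}$ and $a_{-1,2}$ appear. At $a=0$ this is the RNN run on $x_1,x_2$, except that the underlined term, $G_2(0,0)$, takes the place of the initial state of the second layer.

\subsection{Relation to the Original Proof}
\label{subsec:comparison}

\mypara{The original invariant.}
\citet{bai2019trellis} write $h^{(i)}_{t,t'}$ for the state of layer $i$ at time $t$ in the run begun at time $t'$, taken to be zero if $t'>t$. Their induction is on the formula
\begin{equation}
\label{eq:original}
z_t^{(j)}=\bigl(h^{(1)}_{t,t-j+1},\ h^{(2)}_{t,t-j+2},\ \dots,\ h^{(L)}_{t,t-j+L}\bigr).
\end{equation}
Step~1 dispenses with the family of runs, the formula, and the matrix calculation that propagates it. It only checks that one run satisfies its own recurrence. If wanted, entry $i\le j$ of Eq.~\eqref{eq:original} follows by applying Step~1 to the bottom $i$ layers with $M=j-i+1$.

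\mypara{The condition at zero.}
At level $j=1$, Eq.~\eqref{eq:original} asserts that groups $2,\dots,L$ vanish, and this is exactly Eq.~\eqref{eq:zero}. So Step~1 alone covers every case in which the original induction is valid, such as $\tanh$ or ReLU networks without biases. The condition cannot simply be dropped. Take $L=2$, $M=d=1$, $A_i=0$, $B_i=1$, $b_i=0$, and let both nonlinearities be the logistic sigmoid $\sigma$. Then $\rho^M$ outputs $\sigma(0)$, while the unmodified trellis of depth $2$ outputs $\sigma(\sigma(0))\neq\sigma(0)$. Step~2 supplies these missing cases. It uses a discontinuous activation and additional pre-activation channels, both of which the definition of a trellis network allows.

\mypara{Padding at every layer.}
An implementation may instead hold the trellis units at zero before the sequence begins. The matching RNN cuts its window at the start of the sequence, and the same proof applies. After the time shift in Step~1, the sequence begins at some time $c\le M$. Let $\Phi$ return zero at times before $c$, and start the run $h$ at time $\max(1,c)$, with zeros before it. Eq.~\eqref{eq:facts} and the rank count still hold. The two conventions agree when $G_i(0,0)=0$ for all $i$, since leading zero inputs then leave both networks at zero.

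\section{Discussion}
\label{sec:discussion}

We derived the representation of truncated RNNs by trellis networks from two facts: a run of the RNN satisfies the equations that the trellis iterates, and each level of the trellis reads entries exactly one rank lower. This also explains the depth. The number $M+L-1$ is the distance from the output, at rank $M+L$, to the last diagonal that lies entirely before the window.

One question that we leave open concerns regularity. Under Eq.~\eqref{eq:zero}, the activation of the trellis is as smooth as those of the RNN. We do not know whether every RNN with continuous nonlinearities admits a continuous activation at the same depth and width.

\end{document}
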